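# Optimal separation exponents for latent class analysis with weighted responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted latent class model lets the responses of $N$ subjects to $J$ items follow an arbitrary distribution. We ask how far apart the classes must be for recovery, and how the answer depends on that distribution. Separation is measured by $H$, the smallest sum over items of the squared Hellinger distances between two classes. For Gaussian responses the critical order of $H$ is known to be $(1+J/N)^{1/2}$. We show that this exponent is not universal. Suppose that every class holds a fixed fraction of the subjects and that $J$ is at most polynomial in $N$. Up to logarithmic factors, the minimax critical order is $(1+J/N)^{\nu}$. The exponent $\nu$ is $1/2$ for regular location families, $2/3$ for Uniform responses, $11/16$ over all log-concave location families, and $3/4$ over all families with monotone likelihood ratios. For location families that are smooth except at one endpoint, where the density behaves like $x^{\alpha-1}$, we find $\nu$ for every $\alpha>0$. It changes form at $\alpha=1/2$, $5/4$ and $2$. One polynomial-time spectral algorithm attains all these exponents, with Uniform responses entered on the log scale. It recovers the classes exactly and is given neither the distribution nor the number of classes.

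## 1. Introduction

Latent class analysis divides subjects into unobserved groups according to their responses to a set of items. It is widely used for tests, surveys and rating data. Its classical form treats binary responses. The weighted latent class model (WLCM) of Qing [1] also admits counts, continuous scores and negative values. Qing proposed a spectral method, SCK, and bounded its error through the means and variances of the responses. He evaluated the bound for seven distributions and found that it behaves differently across them. He left open how to choose the number of classes with a guarantee.

Those bounds describe one algorithm. They do not say how the difficulty of the problem itself depends on the distribution. One example in [1] suggests that the dependence is substantial: with Uniform responses, Simulation 6(b) reports no classification error at any sample size.

Existing theory suggests a simple answer. If the response distributions are known, classification error is governed by the Hellinger distance or the Chernoff information between classes. Dreveton et al. [2] and Lyu and Gu [3] attain this oracle error for Laplace, exponential-family and binary responses when the signal is strong. If the item parameters must be learned from weak signals, the Gaussian theory [4–6] requires a squared separation of order $1+\sqrt{J/N}$. One might expect the same formula to hold for any distribution once separation is measured in Hellinger distance. We show that it fails already for the Uniform example of [1], and we find what replaces it. Our contributions are as follows.

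- **Thresholds.** For classes of comparable size and polynomially many items, we determine the minimax separation up to logarithmic factors in four model classes. Two of them are nonparametric, and the largest contains all seven examples of [1].
- **Algorithm.** We give a method, spectral clustering with extremes (SCE), that attains every one of these thresholds. It uses ranks and near-ties among the most extreme responses to each item.
- **Number of classes.** For arbitrary distributions and a bounded number of classes, with high probability SCE never divides a true class. Above the thresholds it returns the true partition, and hence the true number of classes.

Several other lines of work are related. Heavy-tailed product mixtures were clustered under separation conditions on their centers in [7, 8], and rank-based spectral clustering was studied in [9]. Xu, Jog and Loh [10] adapt to unknown weight distributions in networks, where all edges share two distributions. Selection of the number of classes for binary and ordinal data is treated in [3, 11]. Densities with an endpoint singularity are classical in the estimation of a single parameter [12, 13]. Here every item brings its own nuisance parameter, as in the Neyman–Scott problem [14], and this is the source of the new exponents. To our knowledge, the minimax clustering thresholds with $\nu>1/2$ obtained here have not appeared before.

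Section 2 defines the model classes. Section 3 gives the algorithm. Section 4 states the theorems and works through examples. Section 5 concludes, and the Appendix contains the proofs.

We write $[m]=\{1,\dots,m\}$, $M'$ for the transpose of $M$, and $\|\cdot\|$ for Euclidean, Hilbert and operator norms. The matrix $\Pi$ subtracts from a vector the average of its entries. The squared Hellinger distance is $h^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. Throughout,
$$\beta=1+J/N .$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2. Weighted latent class model

**Definition 1.** Subject $i\in[N]$ belongs to class $\ell(i)\in[K]$. The entries of the response matrix $R\in\mathbb R^{N\times J}$ are independent, and $R(i,j)$ has law $F_{j,\ell(i)}$. The separation is
$$H=\min_{k\ne l}\sum_{j=1}^J h^2(F_{jk},F_{jl}).$$

In [1], $F_{jk}$ is the member of a given family whose mean is $\Theta(j,k)$. We do not need means to exist. An oracle that knows every $F_{jk}$ misclassifies a subject with probability at most $Ke^{-H/2}$, whatever the distributions are. So $H$ compares different distributions on a common scale.

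**Definition 2.** We consider four model classes.

- **(R)** $F_{jk}$ is the law of $\theta_{jk}+\lambda_jW$, with $\theta_{jk}\in\mathbb R$ and $\lambda_j>0$ arbitrary. The variable $W$ has a fixed, absolutely continuous density $f$ with finite Fisher information, and $\{f>0\}$ is an interval.
- **(E$_\alpha$)**, for $0<\alpha\le2$. The laws have the same form. Now the fixed density $f$ vanishes on $(-\infty,0]$, is positive and continuously differentiable on $(0,\infty)$, and satisfies
$$f(x)\asymp x^{\alpha-1}\ \text{ on }(0,1],\qquad |f'(x)|\le C(1+1/x)f(x)\ \text{ on }(0,\infty).$$
- **(LC)** $F_{jk}$ has density $f_j(\cdot-\theta_{jk})$, where each $f_j$ is an arbitrary log-concave density.
- **(MLR)** For each item, the classes can be ordered so that their likelihood ratios are monotone. That is, the densities with respect to a common measure satisfy $f_{jk}(x)f_{jl}(y)\ge f_{jk}(y)f_{jl}(x)$ whenever $x<y$ and $k$ precedes $l$. The order and the family may depend on the item, and the laws may be discrete.

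A density that satisfies the conditions of (E$_\alpha$) with $\alpha>2$ falls under (R). The class (LC) is contained in (MLR).

**Remark 1.** Some restriction on shape is necessary. Cut $[0,1]$ into many equal cells. For each item, deal the cells at random into $K$ equal groups and let $F_{jk}$ be uniform on group $k$. Then $H=2J$. If the cells are small enough, with high probability no two responses to an item share a cell. Given that event, the law of $R$ does not depend on $\ell$.

## 3. A spectral method based on extreme responses

We first give a heuristic. Suppose that responses are shifted Exponential variables and that two classes have endpoints $\delta\ll1/N$ apart, so that $h^2\approx\delta$. A response between the two endpoints would identify the class. But the data locate the endpoints only to within $1/N$, so such a response cannot be recognized.

What can be recognized is a pair of extreme responses within $\delta$ of each other. Such a pair occurs by chance with probability about $N\delta$. Pairs from the same class have an excess probability of about $(N\delta)^2$. Each item thus has squared signal-to-noise ratio $(N\delta)^3$, and finding $N$ labels should require $J(N\delta)^3\gtrsim N$. This is the condition $H\gtrsim(J/N)^{2/3}$. The algorithm searches for such coincidences at all scales.

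Let $L=\lceil\log^2N\rceil$. Given a reference set $S_0$ of subjects, let $T_{jm}$ be their $m$-th smallest response to item $j$. The *rank kernels* are
$$\psi_j(x,y)=\mathbf 1\{x<T_{jm},\ y<T_{jm}\},\qquad m=1,2,4,\ldots\le|S_0|. \tag{1}$$
The *gap kernels* are
$$\psi_j(x,y)=\mathbf 1\{x<T_{j1},\ y<T_{j1}\}\Big(1-\frac1\sigma\Big|\log\frac{T_{j1}-x}{T_{j1}-y}\Big|\Big)_+,\qquad \sigma=1,\tfrac12,\ldots,2^{-L}. \tag{2}$$
The list of kernels consists of (1), (2) and their mirror images, which are obtained by replacing $R$ with $-R$. In (1), ties are broken by independent uniform tags, which we regard as part of the responses.

**Algorithm 1 (SCE).** *Input:* $R$. *Output:* a partition of $[N]$.

Draw $L$ independent *assignments*. Each one places every subject, independently and uniformly, in one of four folds $I_0,I_1,I_2,I_3$. Then call Split$([N])$.

Split$(S)$ performs steps 1–3 for every assignment and every kernel. Here $S_a=S\cap I_a$, and an assignment with an empty $S_a$ is skipped.

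1. Form the matrix
$$M=\Pi\Big[\sum_j\psi_j\big(R(i,j),R(i',j)\big)\Big]_{i\in S_1,\,i'\in S_2}\Pi .$$
Let $v$ be a leading right singular vector of $M$, and put $s=\Pi\,\mathrm{sign}(v)$.
2. Define the item scores $\phi_j(x)=\sum_{i\in S_2}s_i\,\psi_j(x,R(i,j))$.
3. For each pair $i,i'\in S_3$, put $d_j=\phi_j(R(i,j))-\phi_j(R(i',j))$. *Mark* the pair if
$$\Big(\sum_jd_j\Big)^2>6\log N\sum_jd_j^2 .$$

It then joins all pairs in $S$ that were never marked. If the resulting graph is connected, it outputs $S$ as one class. Otherwise it calls Split on each connected component.

One call takes $O((N^2J+N^3)\log^4N)$ arithmetic operations. The number of calls is less than twice the number of output classes.

The method combines the kernels above with known tools: kernel mean embeddings [15], spectral projection on a split sample [16], recursive splitting [17], and the self-normalized test for symmetric variables [18]. Coordinatewise embeddings were used for heavy-tailed mixtures in [8]. The fact that a threshold can preserve Hellinger distance up to a logarithm appears in [19].

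## 4. Theoretical properties

The first result needs no condition on the distributions.

**Theorem 1.** *Under Definition 1, with probability at least $1-C2^K(\log N)^4/N$, every set output by SCE is a union of true classes. Here $C$ is an absolute constant.*

The other results use the following assumption.

**Assumption 1.** Every class has at least $\eta N$ subjects, and $J\le N^{\xi}$, where $\eta,\xi>0$ are fixed.

In particular $K\le1/\eta$. From now on, constants may depend on $\eta$ and $\xi$, and on $f$ in (R) and (E$_\alpha$). They do not depend on the distributions in (LC) and (MLR). Define the exponent $\nu$ by the following table.

| Model class | $\nu$ |
|---|---|
| (R) | $1/2$ |
| (E$_\alpha$), $0<\alpha\le1/2$ | $1/2$ |
| (E$_\alpha$), $1/2\le\alpha\le5/4$ | $(3\alpha-1)/(4\alpha-1)$ |
| (E$_\alpha$), $5/4\le\alpha\le2$ | $1-\alpha/4$ |
| (LC) | $11/16$ |
| (MLR) | $3/4$ |

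**Theorem 2.** *Fix one of the model classes and suppose that Assumption 1 holds. There is a constant $C_*$ such that, if*
$$H\ge C_*\,(1+J/N)^{\nu}\log^3N,$$
*then SCE outputs exactly the true partition with probability tending to one as $N\to\infty$, uniformly over the class.*

For $\hat\ell\in[K]^N$, let $\mathrm{err}(\hat\ell)$ be the fraction of misclassified subjects, minimized over permutations of the labels.

**Theorem 3.** *Fix one of the model classes, $K\ge2$ and $\eta<1/K$, and let $J\le N^\xi$. Let $0<H_N=o((1+J/N)^\nu)$. For (LC) and (E$_{5/4}$), assume also that $H_N\le(1+J/N)^\nu/\log N$. Then*
$$\liminf_{N\to\infty}\ \inf_{\hat\ell}\ \sup\ \mathbb E\,\mathrm{err}(\hat\ell)\ge\frac1K ,$$
*where the supremum is over the models in the class that satisfy Assumption 1 and $H\ge H_N$. The estimator may know $K$, and may know $f$ in (R) and (E$_\alpha$).*

The value $1/K$ is the error made by guessing between two of $K$ equal classes. Theorems 2 and 3 together show that every exponent in the table is exact. They also show that not knowing $K$, or $f$ in (R) and (E$_\alpha$), costs at most a power of $\log N$.

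**Example 1 (Normal, Exponential, Cauchy).** Normal, Student and Cauchy location families belong to (R). So do the logarithms of Exponential responses with mean $\Theta(j,k)$. For these families $\nu=1/2$, in agreement with the Gaussian theory.

**Example 2 (Uniform).** Let $R(i,j)\sim\mathrm{Uniform}(0,2\Theta(j,\ell(i)))$. Then $-\log R(i,j)$ is a shifted Exponential variable, so (E$_1$) applies and $\nu=2/3$.

- Here $h^2(F_{jk},F_{jl})=2(1-e^{-\delta/2})$ with $\delta=|\log(\Theta(j,k)/\Theta(j,l))|$. If these relative differences all have order $\delta\le1$, the critical value of $\delta$ is $J^{-1}+(JN^2)^{-1/3}$ up to logarithms.
- The error bound derived for SCK in the appendix of [1] involves the $K$-th singular value of $\Theta$. When the entries of $\Theta$ have order one, it is informative only if $\delta^2\gtrsim\log N/\min(N,J)$. For $J\asymp N$, the guaranteed resolution thus improves from about $N^{-1/2}$ to about $N^{-1}$.
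- Take $J=N^2$ and $H=N^{0.6}$. Normal classes are then recovered exactly. In the worst case, two Uniform classes cannot be separated better than by guessing. The oracle error is at most $Ke^{-N^{0.6}/2}$ in both models.

**Example 3 (shifted Gamma).** Gamma noise with shape $\alpha$ belongs to (E$_\alpha$) for $\alpha\le2$ and to (R) for $\alpha>2$. Chi-square noise with $1,2,3,4$ degrees of freedom therefore has $\nu=1/2,\ 2/3,\ 5/8,\ 1/2$. The Gamma density with shape $5/4$ is log-concave, and by Theorem 2 no log-concave location family has a larger exponent.

**Example 4 (Bernoulli, Binomial, Poisson, signed).** These families belong to (MLR), as do the other three examples of [1]. When $J=O(N)$, SCE finds $K$ and all labels in each of the seven examples once $H\ge C\log^3N$. No condition on the rank of $\Theta$ or on sparsity is needed. The exponent $3/4$ is optimal for (MLR) as a whole. We do not claim that it is optimal for these particular families.

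## 5. Conclusion and future work

We determined, up to logarithmic factors, the separation needed for latent class recovery in four model classes. When $J=O(N)$, a polylogarithmic Hellinger separation suffices in all of them. When items greatly outnumber subjects, the behavior of the distribution at its extremes changes the exponent. One algorithm adapts to this behavior and to the number of classes.

Several questions remain. The logarithmic gap between Theorems 2 and 3 has not been closed. Our proofs do not cover small classes or a growing $K$. Individual families with two endpoints or with interior singularities may have other exponents. Finally, SCE was designed for asymptotic analysis, and we have not evaluated it numerically.

## Appendix A. Proofs

We use two inequalities from [20]. Let $X_j$ be independent random matrices with at most $N$ rows and columns and with $\|X_j\|\le b$.

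- *Bernstein.* If $\|\sum\mathbb EX_jX_j'\|$ and $\|\sum\mathbb EX_j'X_j\|$ are at most $v$, then
$$\mathbb P\Big(\Big\|\sum(X_j-\mathbb EX_j)\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2v+4bx/3}\Big).$$
- *Chernoff.* If the $X_j$ are positive semidefinite and $x\ge6\|\sum\mathbb EX_j\|$, then $\mathbb P(\|\sum X_j\|\ge x)\le N2^{-x/b}$.

We also use the usual scalar Bernstein and Chernoff bounds.

Under (E$_\alpha$), integrating the bound on $f'/f$ gives
$$|f(x-\delta)-f(x)|\le C\delta(1+1/x)f(x)\qquad(0<\delta\le1,\ x\ge2\delta). \tag{A.1}$$
Split the Hellinger integral at $2\delta$ for an upper bound, and restrict it to $(0,\delta)$ for a lower bound. For $\delta\le1$ this gives
$$c\delta^\alpha\le h^2\big(f,f(\cdot-\delta)\big)\le\begin{cases}C\delta^\alpha,&\alpha<2,\\ C\delta^2\log(e/\delta),&\alpha=2.\end{cases} \tag{A.2}$$

Put $\gamma=1/(2-2\nu)$. Thus $\gamma=1$ for (R), $\gamma=8/5$ for (LC), and $\gamma=2$ for (MLR). For (E$_\alpha$),
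$$\gamma=\min\Big\{\frac2\alpha,\ \max\Big(1,\,2-\frac1{2\alpha}\Big)\Big\}.$$

### A.1. Proof of Theorem 1

Condition on the assignments. Fix a union $S$ of true classes, an assignment, a kernel, and two subjects in $S_3$ from the same class. Given the responses in $S_0\cup S_1\cup S_2$, the variables $d_j$ are independent and symmetric. Condition also on their absolute values. By Hoeffding's inequality, the pair is marked with probability at most $2N^{-3}$.

There are at most $2^K$ sets $S$, at most $C\log^4N$ combinations of assignment and kernel, and at most $N^2$ pairs. So, with the stated probability, Split$(S)$ marks no pair from the same class for any union $S$ of classes. On this event, the components of every such $S$ are again unions of classes. The theorem follows by induction along the recursion. ∎

### A.2. Proof of Theorem 2

Call an assignment *balanced* if every class has at least $\eta N/8$ members in every fold. In Lemmas 1–3, we fix a balanced assignment and a union $S$ of at least two classes. Class indices range over the classes in $S$, and $N$ is large.

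Every kernel takes values in $[0,1]$ and has the form $\psi_j(x,y)=\langle\Phi_j(x),\Phi_j(y)\rangle$. For (1), $\Phi_j(x)=\mathbf 1\{x<T_{jm}\}$. For (2), $\Phi_j(x)\in L^2(\mathbb R)$ is the function
$$y\mapsto\sigma^{-1/2}\,\mathbf 1\{T_{j1}-e^{y+\sigma}<x\le T_{j1}-e^y\}. \tag{A.3}$$
Given the responses in $S_0$, define
$$\mu_{jk}=\int\Phi_j\,dF_{jk},\qquad D_j=\max_{k,l}\|\mu_{jk}-\mu_{jl}\|^2,\qquad V_j=\max_k\|\mu_{jk}\|^2 .$$
Let $D=\sum_jD_j$ and $V=\sum_jV_j$.

**Lemma 1.** *Condition on the responses in $S_0$ and fix a kernel. Let $Q\ge\log N$ satisfy $F_{jk}\{\Phi_j\ne0\}\le Q/N$ for all $j,k$. There is a constant $C_1$ with the following property. If*
$$ND\ge C_1\big(Q\log N+\sqrt{NV\log N}\big),$$
*then with probability at least $1-1/N$ the classes in $S$ can be divided into two nonempty groups such that every pair in $S_3$ with one member in each group is marked.*

*Proof.* Let $\varepsilon$ denote quantities that tend to zero as $C_1\to\infty$. The constants $c,C$ do not depend on $C_1$. The hypothesis gives
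$$(NQD+NV)\log N+Q^2\log^2N\le\varepsilon(ND)^2. \tag{A.4}$$
Each concentration bound below fails with probability $O(N^{-2})$, including the union over subjects and classes.

Let $\mathcal G_j$ be the event that at most $CQ$ subjects in $S_1\cup S_2$ have $\Phi_j(R(i,j))\ne0$. For $C$ large, $\mathbb P(\mathcal G_j^c)\le N^{-\xi-10}$. We apply the matrix inequalities to summands multiplied by $\mathbf 1_{\mathcal G_j}$.

*Step 1: concentration of $M$.* Let $X_j$ and $Y_j$ be the operators whose rows are $\Phi_j(R(i,j))$ for $i\in S_1$ and $i\in S_2$, respectively. Then $M=\sum_jM_j$ with $M_j=\Pi X_jY_j'\Pi$. Put $\Gamma_{jk}=\int\Phi_j\otimes\Phi_j\,dF_{jk}$. We have
$$\|\Gamma_{jk}\|\le Q/N,\qquad \|\Pi\,\mathbb EX_j\|^2\le ND_j,\qquad \mathrm{tr}(\Gamma_{jk}\Gamma_{jl})=\iint\psi_j^2\,dF_{jk}\,dF_{jl}\le V_j .$$
The last bound uses $\psi_j^2\le\psi_j$.

The rows of $X_j$ are independent. Hence $\mathbb E[X_j\Gamma_{jk}X_j']$ equals $(\mathbb EX_j)\Gamma_{jk}(\mathbb EX_j)'$ plus a diagonal matrix with entries in $[0,V_j]$. Therefore
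$$\big\|\mathbb E[\Pi X_j\Gamma_{jk}X_j'\Pi]\big\|\le QD_j+V_j, \tag{A.5}$$
and the same holds for $Y_j$.

Since $\mathbb E[Y_j'\Pi Y_j]\preceq\sum_{i\in S_2}\Gamma_{j,\ell(i)}$, (A.5) gives $\|\mathbb EM_jM_j'\|\le N(QD_j+V_j)$. The same bound holds for $\|\mathbb EM_j'M_j\|$. On $\mathcal G_j$ we have $\|M_j\|\le CQ$, and truncation changes $\mathbb EM$ by at most $JN\cdot N^{-\xi-10}\le1$ in norm. Bernstein's inequality and (A.4) now give
$$\|M-\mathbb EM\|\le\varepsilon ND .$$

*Step 2: the mean scores differ.* Write $\mu_k=(\mu_{jk})_j$. Some pair of classes has $\|\mu_k-\mu_l\|^2\ge D/K^2$. Apply $\mathbb EM$ on both sides to the contrast between the averages over these two classes. The contrast vectors have norm at most $C/\sqrt N$, so $\|\mathbb EM\|\ge cND$. Hence $\|M\|\ge cND$.

Write $v=M'u/\|M\|$ with $u$ a unit vector. The vector $\bar v=(\mathbb EM)'u/\|M\|$ is constant on classes and satisfies $\|v-\bar v\|\le\varepsilon$. Balance gives $\|\bar v\|_1\ge c\sqrt N$, and so $\|v\|_1\ge c\sqrt N$. It follows that
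$$\|(\mathbb EM)\,\mathrm{sign}(v)\|\ge\|M\|\,\|v\|_1-\varepsilon N^{3/2}D\ge cN^{3/2}D .$$
The vector on the left is $\Pi(\bar m_{\ell(i)})_{i\in S_1}$, where $\bar m_k=\sum_{i\in S_2}s_i\langle\mu_k,\mu_{\ell(i)}\rangle$. So $|\bar m_k-\bar m_l|\ge cND$ for some $k,l$.

The actual mean score of class $k$ is
$$m_k=\sum_j\int\phi_j\,dF_{jk}=\sum_{i\in S_2}s_i\sum_j\langle\mu_{jk},\Phi_j(R(i,j))\rangle .$$
For any $i,k,l$, the terms $\langle\mu_{jk}-\mu_{jl},\Phi_j(R(i,j))\rangle$ are independent over $j$. They are bounded by $Q/N$ and have total variance at most $QD/N$. By Bernstein's inequality and (A.4), their sum is within $\varepsilon D$ of its mean. Since $|s_i|\le2$, we obtain $\max_{k,l}|m_k-m_l|\ge cND$.

*Step 3: the scores concentrate.* For each class $k$,
$$\sum_j\int\phi_j^2\,dF_{jk}\le N\Big\|\sum_j\Pi Y_j\Gamma_{jk}Y_j'\Pi\Big\|.$$
The matrices in the sum are independent and positive semidefinite. Their norms are at most $CQ^2/N$ on $\mathcal G_j$. By (A.5), Chernoff's inequality and (A.4), the right side is at most
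$$C(NQD+NV+Q^2\log N)\le\varepsilon(ND)^2/\log N .$$
Also $|\phi_j|\le CQ$. Now condition on the responses in $S_1\cup S_2$. The scalar inequalities give, for all $i\in S_3$,
$$\Big|\sum_j\phi_j(R(i,j))-m_{\ell(i)}\Big|\le\varepsilon ND,\qquad \sum_j\phi_j(R(i,j))^2\le\frac{\varepsilon(ND)^2}{\log N}.$$

Sort the numbers $m_k$ and divide the classes at the largest gap, which is at least $cND/K$. Every pair across this gap has $|\sum_jd_j|\ge cND$ and $6\log N\sum_jd_j^2\le\varepsilon(ND)^2$. So it is marked when $C_1$ is large. ∎

We next estimate $Q$, $V$ and $D$. In all four model classes, the laws for a given item are stochastically ordered. Let $F$ be the largest and $F^*$ the smallest of their distribution functions, and put $\Delta=F-F^*$. We suppress the item index in these symbols.

Under (MLR) we use only rank kernels. There we may assume that the laws have Lebesgue densities. Indeed, the randomized probability integral transform of the average law, computed with the tags, preserves both the ranks and the likelihood ratios.

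Let $m^*$ be the largest power of two not exceeding $\eta N/64$. The following kernels are called *usable*. Each has a level $m$ and a weight $w$.

- Rank kernels with $m\le m^*$, and their mirror images. Here $w=1$.
- Under (LC), gap kernels and their mirror images, with $m=1$ and $w=\sigma^{1/2}$, provided that $w\ge\beta^{-1/2}$.
- Under (E$_\alpha$), the gap kernels (2), with $m=1$ and $w=\sigma^{\min(\alpha,1/2)}$, provided that $w\ge\beta^{-1/2}$.

By Assumption 1, the condition on $w$ forces $\sigma\ge N^{-C}$. So there are $O(\log N)$ usable kernels, and all of them occur in the algorithm's list. Define
$$\mathcal A_{jm}=\Big\{\frac m{4N}\le F(T_{jm})\le\frac{32m}{\eta N}\Big\}.$$
On this event $F(T_{jm})\le1/2$. For mirror images, all definitions refer to $-R$.

**Lemma 2.** *Fix a usable kernel. The events $\mathcal A_{jm}$ are independent over $j$, and each has probability at least $1/2$. With probability at least $1-N^{-2}$, the number $Q=Cm\log N$ satisfies $F_{jk}\{\Phi_j\ne0\}\le Q/N$ for all $j,k$, and*
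$$V\le CJ(wQ/N)^2\log N .$$

*Proof.* Independence follows from the independence of the columns. The expected number of reference responses with $F(R(i,j))<m/(4N)$ is at most $m/4$. So the lower inequality in $\mathcal A_{jm}$ fails with probability at most $1/4$.

At least $\eta N/8$ reference responses have law $F$. Thus $F(T_{jm})$ is at most the $m$-th smallest of at least $\eta N/8$ independent uniform variables. Its mean is at most $8m/(\eta N)$, so the upper inequality also fails with probability at most $1/4$. A binomial tail bound gives $F(T_{jm})\le Q/N$ for all $j$ with the stated probability.

It remains to bound $\|\mu_{jk}\|^2=\mathbb E\psi_j(X,Y)$, where $X,Y$ are independent with law $F_{jk}$. Write $T=T_{jm}$ and $p=F_{jk}(T)\le Q/N$. For a rank kernel the expectation is $p^2$. For a gap kernel, $p\le C\log N/N\le1/2$.

For a log-concave density $f$ with distribution function $F$, both $F/f$ and $f/(1-F)$ are nondecreasing [21]. The second fact gives
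$$f(x)\le2f(y)\quad\text{whenever }x\le y\text{ and }F(y)\le1/2. \tag{A.6}$$
Under (LC), the density of $\log(T-X)$ on $\{X<T\}$ takes the values $(T-x)f(x)$, where $f$ is the density of $X$. By (A.6) these are at most $2p$. So $\mathbb E\psi_j\le4\sigma p^2$.

Under (E$_\alpha$), rescale so that $X$ has density $f$. We may assume $T>0$. If $\psi_j(X,Y)>0$, then $X,Y<T$ and $|X-Y|\le\sigma T$. Separate the cases $\min(X,Y)\le\sigma T$ and $\min(X,Y)>\sigma T$. This gives
$$\mathbb E\psi_j\le CT^{2\alpha}\Big(\sigma^{2\alpha}+\sigma\int_\sigma^1x^{2\alpha-2}dx\Big)\le Cp^2w^2\log N .\qquad∎$$

For a usable kernel $\tau$, let $a_{j\tau}$ be the infimum of $N^2D_j/(mw)$ over the values of $T_{jm}$ allowed by $\mathcal A_{jm}$. This number is deterministic.

**Lemma 3.** *Let $k,l$ be classes in $S$, and let $u=Nh^2(F_{jk},F_{jl})$. If $u\ge C_2\beta^{-1/2}$ for a large constant $C_2$, then*
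$$\Sigma:=\sum_{\tau\ \mathrm{usable}}a_{j\tau}\ge c\min(u,u^\gamma).$$

*Proof.* Write $T=T_{jm}$. For a rank kernel, $D_j\ge\Delta(T)^2$. For a gap kernel, (A.3) gives
$$D_j\ge\frac1\sigma\int\big[\Delta(T-e^y)-\Delta(T-e^{y+\sigma})\big]^2dy .$$
Suppose that $x''<x'<T$ and $\log\frac{T-x''}{T-x'}\le\sigma/2$. Restricting the integral to $\log(T-x')-\sigma/2\le y\le\log(T-x')$ gives
$$D_j\ge\frac12\Big(\inf_{x'\le x\le x'+(T-x')\sigma/2}\Delta(x)-\sup_{x\le x''}\Delta(x)\Big)_+^2. \tag{A.7}$$

The kernels are unchanged by increasing affine transformations of an item. In the location models we may therefore assume that $F$ has density $f$ and that $F^*=F(\cdot-\delta)$. Then $\Delta(x)=\int_{x-\delta}^xf$, and the locations of classes $k,l$ differ by at most $\delta$. Put $\bar\delta=\min(\delta,1)$.

*Case (R).* Finite Fisher information gives $u\le CN\bar\delta^2$. On $\mathcal A_{jm^*}$, the threshold $T$ lies in a fixed compact subinterval of $\{f>0\}$. So $\Delta(T)\ge c\bar\delta$, and $\Sigma\ge cN\bar\delta^2\ge cu$.

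*Case (E$_\alpha$).* Put $r_m=(m/N)^{1/\alpha}$. On $\mathcal A_{jm}$ we have $T\asymp r_m$, and so $\Delta(T)\ge c\min(\delta,r_m)r_m^{\alpha-1}$. The rank kernel of level $m$ therefore contributes at least
$$c\,m\min(1,\delta/r_m)^2. \tag{A.8}$$

If $\alpha=2$, summing (A.8) over $m$ gives
$$\Sigma\ge cN\bar\delta^2\min\{\log N,\ \log(e/\bar\delta)\}.$$
The lower bound on $u$ and (A.2) imply $\log(e/\bar\delta)\le C\log N$. Hence $\Sigma\ge cu$.

Now let $\alpha<2$ and $t=\delta/r_1$. If $t\ge1$, use the largest $m\le m^*$ with $r_m\le\delta$. This gives $\Sigma\ge cN\bar\delta^\alpha\ge cu$. If $t<1$, then $u\le Ct^\alpha$, so it suffices to show that $\Sigma\ge ct^{\alpha\gamma}$. Level $m=1$ gives $\Sigma\ge ct^2$, which is enough when $t$ exceeds a small constant.

For smaller $t$, take $x''=0$ and $x'=\delta$. On $\mathcal A_{j1}$ we have $\log\frac T{T-\delta}\le C_3t$ for some $C_3\ge1$. Choose a dyadic $\sigma\in[2C_3t,4C_3t]$. This kernel is usable, because $w\ge t^\alpha\ge cu\ge\beta^{-1/2}$. We have $\Delta=0$ on $(-\infty,0]$ and $\Delta\ge c\delta^\alpha$ on $[\delta,C\delta]$. By (A.7),
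$$\Sigma\ge ct^{2\alpha-\min(\alpha,1/2)}.$$
Together with $\Sigma\ge ct^2$, this gives $\Sigma\ge ct^{\alpha\gamma}$.

*Case (MLR).* Suppose that $k$ precedes $l$. For $0<q<1$ put
$$G_{kl}(q)=q-F_{jl}(F_{jk}^{-1}(q)),\qquad G(q)=q-F^*(F^{-1}(q)).$$
The derivative of $G_{kl}$ is $1-f_{jl}/f_{jk}$, evaluated at $F_{jk}^{-1}(q)$, and similarly for $G$. So both functions are concave. Stochastic ordering gives $0\le G_{kl}\le G\le q$. Also $\Delta(x)=G(F(x))$ when $0<F(x)<1$. By concavity, $G(q)/q$ is nonincreasing, and
$$G(q')\ge G(q)/2\qquad(q\le q'\le1/2). \tag{A.9}$$

After passing to the mirror image if necessary, at least half of $h^2(F_{jk},F_{jl})$ comes from the set $\{f_{jk}>f_{jl}\}$. Since $(1-\sqrt x)^2\le(1-x)^2$ on $[0,1]$,
$$\frac u{2N}\le\int_0^1\Big(\frac{dG_{kl}}{dq}\Big)_+^2dq\le\int_0^1\Big(\frac{G(q)}q\Big)^2dq .$$
For all $m\in2^{\mathbb Z}$ with $m\le m^*$, put $q_m=m/(4N)$ and $b_m=G(q_m)/q_m\le1$. The last display gives
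$$u\le C\sum_{m\le m^*}mb_m^2. \tag{A.10}$$

For $m\ge1$, (A.9) shows that the rank kernel of level $m$ contributes at least $cmb_m^2$. So these terms of (A.10) sum to at most $C\Sigma$. For $m<1$, (A.9) gives $b_m\le\min(1,2b_1/m)$. So these terms sum to at most $Cb_1\le C\Sigma^{1/2}$. Thus $u\le C(\Sigma+\Sigma^{1/2})$, as required.

*Case (LC).* We keep the preceding notation and improve the bound on the terms with $m<1$. We claim that
$$m^{8/5}b_m^2\le C\Sigma\qquad(\beta^{-1}\le m\le1/2). \tag{A.11}$$
Given the claim, those terms sum to at most
$$2\beta^{-1}+\sum_m m\min(1,C\Sigma m^{-8/5})\le2\beta^{-1}+C\Sigma^{5/8}.$$
The lower bound on $u$ absorbs the term $2\beta^{-1}$. So $u\le C(\Sigma+\Sigma^{5/8})$, as required.

To prove (A.11), put $x_m=F^{-1}(q_m)$ and $\kappa_m=q_m/f(x_m)$. Since $F/f$ is nondecreasing, $b_m\ge1-e^{-\delta/\kappa_m}$. By (A.6), $b_m\le2\delta/\kappa_m$. Hence $b_m\asymp\min(1,\delta/\kappa_m)$. Let $\rho=\kappa_m/\kappa_{1/2}\le1$.

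If $\rho\ge m^{4/5}/48$, then $b_1\ge b_{1/2}/4\ge c\rho b_m$. So $\Sigma\ge cb_1^2$ gives (A.11).

Otherwise, let $\sigma$ be the largest dyadic number not exceeding $m^{4/5}$. Then $\sigma\ge24\rho$. The kernel is usable because $\sigma\ge m\ge\beta^{-1}$. Take $x'=x_m$ and $x''=x_m-8\kappa_m$. On $\mathcal A_{j1}$, monotonicity of $F/f$ gives
$$T-x_m\ge x_1-x_{1/2}\ge\kappa_{1/2}\log2 .$$
So $\log\frac{T-x''}{T-x'}\le12\rho\le\sigma/2$.

By (A.6), $\Delta(y)\ge\Delta(x)/2$ whenever $x\le y\le T$. In particular, $\Delta\ge\Delta(x_m)/2$ on $[x_m,T]$. For $x\le x''$, the same inequality gives
$$4\kappa_m\Delta(x)\le\int_{-\infty}^{x_m}\Delta=\int_{x_m-\delta}^{x_m}F\le\kappa_m\int_{x_m-\delta}^{x_m}f=\kappa_m\Delta(x_m).$$
So (A.7) yields $D_j\ge\Delta(x_m)^2/32$. This kernel contributes at least $cm^2b_m^2\sigma^{-1/2}\ge cm^{8/5}b_m^2$, which proves (A.11). ∎

*Proof of Theorem 2.* Fix $S$, a balanced assignment, and two classes $k,l$ in $S$. Put $u_j=Nh^2(F_{jk},F_{jl})$. The items with $u_j\ge NH/(2J)$ contribute at least $NH/2$ to $\sum_ju_j$. Each of them has $u_j\ge(C_*/2)\beta^{\nu-1}$. For large $C_*$, Lemma 3 therefore applies to them, and
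$$\min(1,u_j)^{\gamma-1}\ge\beta^{(\nu-1)(\gamma-1)}=\beta^{1/2-\nu}.$$

Replace $a_{j\tau}$ by $\min(a_{j\tau},N)$. Lemma 3 remains true because $u_j\le2N$. Summing over these items gives
$$\sum_\tau\sum_ja_{j\tau}\ge cNH\beta^{1/2-\nu}\ge cC_*N\sqrt\beta\log^3N .$$
So some usable kernel, chosen without reference to the responses, has $\sum_ja_{j\tau}\ge cC_*N\sqrt\beta\log^2N$.

For this kernel, $N^2D\ge mw\sum_ja_{j\tau}\mathbf 1_{\mathcal A_{jm}}$. By Lemma 2 and the lower-tail Chernoff bound, with probability at least $1-N^{-2}$,
$$ND\ge cC_*\,mw\sqrt\beta\log^2N .$$
Lemma 2 and the inequality $w\sqrt\beta\ge1$ also give
$$Q\log N+\sqrt{NV\log N}\le C\,mw\sqrt\beta\log^2N .$$
Hence Lemma 1 applies when $C_*$ is large.

With probability tending to one, the following statements all hold.

1. Every assignment is balanced.
2. For every union $S$ of at least two classes and every assignment, the conclusion of Lemma 1 holds for some kernel.
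3. Every set of at most $2K$ subjects lies in $I_3$ for some assignment.
4. The event in the proof of Theorem 1 occurs.

Statement 2 uses a union bound over at most $2^KL$ cases. Statement 3 fails with probability at most $N^{2K}(1-4^{-2K})^L=o(1)$.

Suppose that the unmarked graph is connected on a union $S$ of at least two classes. Then there is a spanning tree on these classes in which each edge is witnessed by an unmarked pair. The witnesses involve at most $2K$ subjects, so they all lie in $S_3$ for some assignment. The division of classes for this assignment cuts an edge of the tree. The witness of that edge is marked, which is a contradiction.

So Split divides every such $S$. By statement 4, its components are unions of classes, and a single class is never divided. The output is therefore the true partition. ∎

### A.3. Proof of Theorem 3

We use the second-moment method [22]. The additional step is to compare the data with a product measure centered at a different location. Near an endpoint, this makes the denominator much larger.

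Let $f_+,f_-$ be densities. Put $\bar f=(f_++f_-)/2$ and $g=(f_+-f_-)/2$. A subscript $\theta$ denotes translation by $\theta$. Fix $r>0$, and let $\theta,\theta'$ be independent copies of a random variable with values in $[0,2r]$. Assume that $\bar f_\theta$ vanishes almost everywhere on $\{\bar f=0\}$. Define
$$A(\theta,\theta')=\int\frac{\bar f_\theta\bar f_{\theta'}}{\bar f},\qquad B(\theta,\theta')=\int\frac{g_\theta g_{\theta'}}{\bar f}.$$

Consider $n\le N$ subjects with independent uniform labels $z_i\in\{\pm1\}$. Generate one item as follows. Independently draw $\theta$, a uniform sign $\omega$, and a variable $\zeta$ with density $e^{-|x|/r}/(2r)$. Given these and the labels, the responses $X_i$ are independent with densities $f_{\omega z_i}(\cdot-\theta-\zeta)$. We write $I$ for mutual information.

**Lemma 4.** *If $A(\theta,\theta)\le1+C/N$ and $B(\theta,\theta)\le C/N$ almost surely, then*
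$$I(z;X)\le C'N^2\,\mathbb EB(\theta,\theta')^2 .$$

*Proof.* Let $P_z$ be the density of $X$ given $z$, and let $P=\mathbb E_zP_z$. Let $\mathcal K$ be the Markov operator that adds the common shift $\zeta$ to all coordinates. Expand $\prod_i(\bar f_\theta+\omega z_ig_\theta)(x_i)$ and average over $\omega$ and $\theta$. This gives $P_z-P=\mathcal K\varrho_z$, where
$$\varrho_z(x)=\sum_{U\ne\emptyset,\ |U|\text{ even}}\Big(\prod_{i\in U}z_i\Big)\,\mathbb E_\theta\prod_{i\in U}g_\theta(x_i)\prod_{i\notin U}\bar f_\theta(x_i).$$

Put $q=\bar f^{\otimes n}$. The density of $\theta+\zeta$ is at least $e^{-2}$ times that of $\zeta$, so $P\ge e^{-2}\mathcal Kq$. By the Cauchy–Schwarz inequality, $(\mathcal K\varrho_z)^2\le\mathcal Kq\cdot\mathcal K(\varrho_z^2/q)$. The sign products are orthonormal under the law of $z$. Therefore
$$I(z;X)\le\mathbb E_z\int\frac{(P_z-P)^2}P\le e^2\,\mathbb E_z\int\frac{\varrho_z^2}q=e^2\sum_{m\ge2\text{ even}}\binom nm\mathbb E\big[B^mA^{n-m}\big].$$
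The Cauchy–Schwarz inequality also gives $0\le A\le1+C/N$ and $|B|\le C/N$. So the sum is at most $C'N^2\mathbb EB^2$. ∎

**Lemma 5.** *Let $u=u_N\to0$ be positive. For each model class and large $N$, one can choose an admissible pair $f_+,f_-$ with $Nh^2(f_+,f_-)=u$, a number $r\le N^{-1/2}$, and a law for $\theta$, such that*
$$I(z;X)\le Cu^{2\gamma}.$$
*For (LC) and (E$_{5/4}$), the right side has an additional factor $\log^3(e/u)$.*

*Proof.* In the location models take $f_+=f$ and $f_-=f(\cdot-\delta)$. By continuity, we can choose $\delta\to0$ so that $Nh^2=u$.

*Classes with $\nu=1/2$.* Take $\theta=0$ and $r=1/N$. Then $A=1$ and $B=\int g^2/\bar f\le u/N$. Lemma 4 gives $I(z;X)\le Cu^2$.

*Class (E$_\alpha$) with $1/2<\alpha<2$.* Take $r=N^{-1/\alpha}$, and let $\theta$ be uniform on $[r,2r]$. Put $t=\delta/r$. By (A.2), $t^\alpha\asymp u\to0$. Joint convexity of the chi-square divergence and (A.1) give
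$$A(\theta,\theta)-1\le\int\frac{(f_\theta-f)^2}f\le\int_0^{2\theta}f+\int_\theta^{2\theta}\frac{f_\theta^2}f+C\theta^2\int_{2\theta}^\infty(1+1/x)^2f\le Cr^\alpha=\frac CN .$$
The middle integral has order $\theta^\alpha$ because $\alpha>1/2$.

To bound $B$, use $\bar f\ge f/2$ and split the integral at $8r$. By (A.1), the part beyond $8r$ is at most $C\delta^2r^{\alpha-2}=Ct^2/N$ in absolute value. The remaining integrand is supported on $[r,8r]$, where $f\ge cr^{\alpha-1}$. With $g_0=|g|\mathbf 1_{[0,8r]}$, this gives
$$|B(\theta,\theta')|\le\frac{Ct^2}N+Cr^{1-\alpha}\int g_0(x-\theta)\,g_0(x-\theta')\,dx .$$
Since $\|g_0\|_2^2\le Cr^{2\alpha-1}$, we have $B(\theta,\theta)\le C/N$.

The density of $\theta-\theta'$ is at most $1/r$. Young's convolution inequality therefore gives
$$N^2\,\mathbb EB^2\le Ct^4+Cr^{1-4\alpha}\|g_0\|_{4/3}^4 .$$
By (A.1),
$$\|g_0\|_{4/3}^{4/3}\le C\delta^{(4\alpha-1)/3}+C\delta^{4/3}\int_{2\delta}^{8r}x^{4(\alpha-2)/3}\,dx .$$
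Evaluating the integral, we obtain
$$N^2\,\mathbb EB^2\le C\begin{cases}t^{4\alpha-1},&\alpha<5/4,\\ t^4\log^3(e/t),&\alpha=5/4,\\ t^4,&\alpha>5/4.\end{cases}$$
Since $2\alpha\gamma=\min(4\alpha-1,4)$, Lemma 4 gives the claim.

*Class (LC).* Apply the preceding case to the Gamma density with shape $5/4$.

*Class (MLR).* Take
$$f_-(x)=e^{-x}\mathbf 1\{x>0\},\qquad f_+=(1-\epsilon)f_-+\epsilon N\,\mathbf 1_{[-1/N,0]}.$$
The ratio $f_-/f_+$ is nondecreasing. Also $h^2\asymp\epsilon$, so $\epsilon\asymp u/N$. Let $\theta=r=1/N$. The shifted densities are supported on $[0,\infty)$, where $\bar f=(1-\epsilon/2)e^{-x}$. Direct integration gives
$$A\le e^{1/N}+Cu^2/N,\qquad B\le Cu^2/N .$$
Lemma 4 gives $I(z;X)\le Cu^4$. ∎

*Proof of Theorem 3.* Increasing $H_N$ shrinks the set of models. So for (LC) and (E$_{5/4}$) we may take $H_N=\beta^\nu/\log N$. In all cases $H_N/J\to0$.

Place $\lfloor N/K\rfloor$ fixed subjects in each of the classes $3,\dots,K$. Give the remaining $n\ge2N/K$ subjects independent uniform labels $z_i$, which represent classes 1 and 2. Choose $f_\pm$, $r$ and the law of $\theta$ as in the proof of Lemma 5, with $h^2(f_+,f_-)=H_N/J$. Generate the responses of these $n$ subjects as described before Lemma 4, with independent parameters for each item. For $k\ge3$, let class $k$ have density $f_-(\cdot-10k)$ on every item. These last responses carry no information about $z$.

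With probability tending to one, every class has at least $\eta N$ subjects and all the shifts $\theta+\zeta$ lie in $[-1,1]$. On this event, classes 1 and 2 have separation $H_N$, and every other pair has separation at least $cJ\ge H_N$. The resulting model belongs to the given class. For (MLR), note that the ratio of a later shifted Exponential density to an earlier density in the construction is first zero and then constant. The worst-case risk is therefore at least the Bayes risk minus $o(1)$.

We claim that $I(z;R)=o(N)$. By passing to subsequences, it suffices to treat two cases.

If $J\le N$, then $H_N\to0$. Revealing the item parameters, which are independent of $z$, gives
$$I(z;R)\le nJ\int g^2/\bar f\le NH_N=o(N).$$

If $J>N$, then $u=NH_N/J=o(\beta^{-1/(2\gamma)})$. The items are independent given $z$, so Lemma 5 gives
$$I(z;R)\le J\,I(z;X)\le CN\beta u^{2\gamma}=o(N).$$
In the two exceptional classes, $u\asymp\beta^{-5/16}/\log N$. The bound then becomes $CN(\log N)^{3-16/5}$, which is also $o(N)$.

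Fix $\varepsilon>0$. Consider the event that $\hat\ell$, after some permutation of its labels, is correct on at least $(1/2+\varepsilon)n$ of the $n$ subjects. For a fixed $\hat\ell$, this event has prior probability at most $K!\,e^{-2\varepsilon^2n}$. By Fano's inequality, its probability for any estimator is at most
$$\frac{I(z;R)+\log2}{2\varepsilon^2n-\log K!}=o(1).$$
The Bayes risk is thus at least $(1-2\varepsilon)/K-o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎
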